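# Scale inference from convex quantizers

Claude

*Autonomous unpublished manuscript*

## The exact Gumbel limit for spherical noise at vanishing rate

A quantizer meant for inference should keep information, and it should leave a likelihood that can be optimized. The article [1], later developed in [2], addresses the second goal. Using Prékopa's theorem [3], it proves that convex cells and logconcave noise give a likelihood that is jointly logconcave in location and scalar scale (see also [4]). The guarantee covers vector quantizers, so one might hope that a few convex cells can summarize a long block about as well as any few cells. We show that this fails for the scale, and we determine by how much.

Suppose that the data in $\mathbb R^n$ are spherically symmetric, that the quantizer has $k\to\infty$ cells, and that $\ln k=o(n)$. We prove that every convex quantizer can be asymptotically simulated from the single number
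$$(2+o(1))\ln k\cdot\ln\|y\|+G,$$
where $G$ is independent Gumbel noise. A simple quantizer attains this limit. For white Gaussian noise, we deduce exact asymptotics for the best Fisher information about the log-scale. In particular, its supremum over all block lengths is $(4+o(1))\ln^2k$, whereas one nonconvex bit carries information proportional to $n$. At a fixed positive rate per sample, we determine the lost information within a factor $\pi^2/6$.

Information bounds for arbitrary quantizers, such as those of [5], cannot detect this cost of convexity. The algorithms of [6], [7] for convex cells concern the mean. The closest work is geometric. De, Nadimpalli and Servedio [8] show that $2^{\Theta(\sqrt n)}$ half-spaces are necessary and sufficient to approximate the ball to a small constant Gaussian error. Their lower bound controls one derivative of the measure of a polytope under dilation, up to a constant factor. We obtain asymptotically sharp inequalities of every order, for all cells of a partition at once. These also give the exact limiting error in their problem. Our construction adapts Nazarov's random polytope [9], whose doubly exponential radial profile is also used in [8], [10].

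## SCALE INFORMATION WITHOUT CONVEXITY

We use the model of [1] with a scalar scale,
$$z=Q(y),\qquad y=\psi^{-1}(Sx+w)\in\mathbb R^n .$$
The quantizer $Q$ is *convex* if all its cells $Q^{-1}(z)$ are convex. We take the location to be known and zero, since not knowing it can only reduce the information about $\psi$.

Let $w\sim\mathcal N(0,I)$ and $W=\|w\|^2$. At $\psi=1$, the unquantized score for $\ln\psi$ is $n-W$, which has variance $2n$. The Fisher information $I(Q)$ in $z$ therefore satisfies
$$I(Q)=\operatorname{Var}\mathbb E[W\mid z],\qquad 2n-I(Q)=\mathbb E\operatorname{Var}(W\mid z).\tag{1}$$
By the central limit theorem, the one-bit energy detector $1\{W>n\}$ keeps a fraction $2/\pi+o(1)$ of the information.

One of its cells is not convex, and convexity cannot be dropped from the guarantee of [1]. Indeed, suppose that for $S=I$ the Gaussian likelihood is logconcave in $x$ for every $\psi$. Then $y\mapsto\mathbb P[Q(y+w/\psi)=z]$ is logconcave, so the set where it tends to $1$ as $\psi\to\infty$ is convex. By Lebesgue's differentiation theorem, this set is $Q^{-1}(z)$ up to a null set.

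## SCALE INFORMATION WITH CONVEX QUANTIZERS

Throughout, $U$ is uniform on the unit sphere, $N$ is standard normal, and $\mathbb P[G\le t]=\exp(-e^{-t})$. These variables are independent. We write
$$b=\ln k,\qquad \lambda=n\,(k^{2/n}-1).$$
Limits are taken along sequences of pairs $(n,k)$ with $k\to\infty$. If $b=o(n)$, then $\lambda\sim2b$.

**Theorem 1** (Convex quantizers see the radius through Gumbel noise). *Let $b=o(n)$.*

*a) For any convex quantizers $Q$ with at most $k$ cells, there are Markov kernels $K$ from $\mathbb R$ to the cell labels such that*
$$\sup_{t\in\mathbb R}\ \sum_z\Big|\mathbb P[Q(e^{t/\lambda}U)=z]-\mathbb E K_z(t+G)\Big|\to0 .$$

*b) There are convex quantizers $Q$ with values in $\{1,\dots,k\}$, and constants $b'$, such that $b'-\ln Q(e^{t/\lambda}U)$ converges in law to $t+G$ for every fixed $t$.*

Part a) is uniform in the radius, so it applies to every spherically symmetric noise density.

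For Gaussian noise, let $I(n,k)$ be the supremum of $I(Q)$ over convex quantizers with at most $k$ cells. By rescaling, this supremum is the same at every $\psi$. Let $f_\kappa$ be the density of $\kappa N+G$, and let $J(\kappa)=\int (f_\kappa')^2/f_\kappa$. Note that $J(0)=1$.

**Theorem 2** (The information that convex cells can keep). *Let $w\sim\mathcal N(0,I)$ and $k\to\infty$.*

*a) If $b/\sqrt n\to\beta\in[0,\infty)$, then $I(n,k)\sim4b^2J(\sqrt2\beta)$. Moreover, $\sup_nI(n,k)\sim4b^2$.*

*b) If $b/\sqrt n\to\infty$ and $b=o(n)$, then*
$$2n-I(n,k)\sim\frac{\pi^2}{6}\,\frac{n^2}{b^2}.$$

*c) If $b/n\to R\in(0,\infty)$, then*
$$\sum_{i\ge1}\frac{4}{(e^{2iR}-1)^2}-o(1)\ \le\ 2n-I(n,k)\ \le\ \frac{\pi^2}{6}\,\frac{4}{(e^{2R}-1)^2}+o(1).$$

We prove Theorem 1a) at the end of this section, and the other statements in the next two. The idea is to differentiate the probability of a cell repeatedly with respect to $t$. Each derivative produces faces of one more codimension. There are only about $k^i$ faces of codimension $i-1$, so those far from the origin have negligible total mass. The others can grow at a logarithmic rate of at most about $i$. This forces an independent exponential noise of mean $1/i$ for every $i$, and these noises add up, after centering, to a Gumbel variable.

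We first separate each pair of cells by a hyperplane. Outside these hyperplanes, each cell agrees with a polyhedron $P_z$ that has fewer than $k$ facets. We discard cells of zero volume. Hyperplanes meet spheres in null sets, so the functions
$$q_z(t)=\mathbb P[Q(e^{t/\lambda}U)=z]$$
are continuous and sum to $1$.

Put $\xi(y)=\lambda\ln\|y\|$, and let $\omega_d$ be the area of the unit sphere of $\mathbb R^d$. For a polyhedron $F$ of dimension $d$, let $\mu_F$ have density $\lambda\omega_d^{-1}\|y\|^{-d}$ with respect to $d$-dimensional volume on $F$. Polar coordinates give
$$\int h(\xi)\,d\mu_{P_z}=\int h\,q_z\,dt.\tag{2}$$

**Lemma 1** (Distant faces are light). *Let $d\ge3$ and $F\subseteq\{y:\langle e,y\rangle\ge\rho\}$, where $\|e\|=1$ and $\rho>0$. Then the image of $\mu_F$ under $\xi$ has density at most $(1-\rho^2e^{-2t/\lambda})_+^{(d-2)/2}$.*

*Proof:* Suppose that the sphere $\|y\|=r$ meets $F$, and let $r'$ be the radius of its intersection with the affine hull of $F$. The points of $F$ on it satisfy $\|y-\rho e\|^2\le r^2-\rho^2$. They therefore lie on the boundary of the intersection of two $d$-dimensional balls, of radii $r'$ and at most $(r^2-\rho^2)^{1/2}$.

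Surface area is monotone on convex sets, so these points have area at most $\omega_d\,r'(r^2-\rho^2)^{(d-2)/2}$. Now use $r'dr'=r\,dr$ and $dt=\lambda\,dr/r$. ∎

**Lemma 2** (A derivative passes to the facets). *Let $c\in F$ and $a(y)=\langle c,y\rangle/\|y\|^2$. Assume that $a<1$ on $F\cap\{|\xi|\le1\}$, and put*
$$v=\frac{y-c}{1-a},\qquad \sigma=\frac1\lambda\left[\frac{d\,a}{1-a}+\frac{2a^2-a-\|c\|^2/\|y\|^2}{(1-a)^2}\right].$$
*For $s\in\mathbb R$, smooth $g$, and smooth $h$ supported in $[-1,1]$,*
$$\int(sh+h')(\xi)\,g\,d\mu_F=\int h(\xi)\Big[(s-\sigma)g-\frac{v\cdot\nabla g}{\lambda}\Big]d\mu_F+\sum_{F'}\alpha_{F'}\int\frac{h(\xi)\,g}{\|y\|(1-a)}\,d\mu_{F'}.$$
*The sum is over the facets of $F$, and $0\le\alpha_{F'}\le\sqrt n\,\operatorname{dist}(c,\operatorname{aff}F')/\lambda$.*

*Proof:* The field $v$ is tangent to $F$. Direct differentiation within $\operatorname{aff}F$ gives
$$v\cdot\nabla\xi=\lambda,\qquad \operatorname{div}(\|y\|^{-d}v)=\lambda\sigma\|y\|^{-d}.$$
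Because $F$ is convex and contains $c$, the outward component of $y-c$ on $F'$ is $\operatorname{dist}(c,\operatorname{aff}F')$. The divergence theorem for $h(\xi)g\|y\|^{-d}v$ gives the identity, with
$$\alpha_{F'}=\operatorname{dist}(c,\operatorname{aff}F')\,\frac{\omega_{d-1}}{\lambda\omega_d}.$$
Finally, $\omega_{d-1}/\omega_d\le\sqrt n$. ∎

Fix $B>0$, an integer $j\ge1$, and $\varepsilon>0$, which need not be small. In the next two lemmas, $b\le Bn$, $k$ is large, and $C$ denotes constants that depend only on $B,j,\varepsilon$. For $1\le i\le j+1$, put
$$\theta=\frac\lambda n,\qquad\tau_i=1-k^{-2(i+\varepsilon)/n},\qquad s_i=\varepsilon+\frac{\tau_i}{\theta(1-\tau_i)}.$$
Then $2b\le\lambda\le Cb$, $\ \theta/C\le\tau_i\le C\theta$, $\ \tau_i\le1-1/C$, and $1\le s_i\le C$. Since $1-\tau_ie^{-2/\lambda}\le(1-\tau_i)(1+2s_i/n)$, we also have
$$(1-\tau_ie^{-2/\lambda})^{(n-j-2)/2}\le Ck^{-i-\varepsilon}.\tag{3}$$
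We write $D$ for differentiation in $t$.

**Lemma 3** (Counting faces gives positivity). *Let the functions $h_z\ge0$ be smooth and supported in a common interval of length $2$. Put $\|h\|=\max_z\sum_{m=0}^j\int|D^mh_z|$. Then*
$$\sum_z\int q_z\prod_{i=1}^j(s_i+D)h_z\,dt\ \ge\ -Ck^{-\varepsilon}\|h\|.\tag{4}$$

*Proof:* After rescaling $Q$, the interval is $[-1,1]$. Put $H_{z,i}=\prod_{l=i}^j(s_l+D)h_z$, so that $H_{z,j+1}=h_z$.

We show by induction on $i=1,\dots,j+1$ that, up to an error $Ck^{-\varepsilon}\|h\|$, the left side of (4) is a sum of at most $Ck^i$ terms
$$\alpha\int H_{z,i}(\xi)\,g\,d\mu_F,\qquad0\le\alpha\le1,$$
each with the following properties.

1. $F$ is a polyhedron of dimension at least $n-i+1$, with at most $k+i$ facets.
2. There are vectors $c_1,\dots,c_{i-1}$ such that $\|c_l\|^2\le\tau_l$ and $0\le\langle c_l,y\rangle\le\tau_l$ on $F$.
3. The weight is $g(y)=\Gamma(\|y\|^2,\langle c_1,y\rangle/\theta,\dots,\langle c_{i-1},y\rangle/\theta)$. On the box $[e^{-2/\lambda},e^{2/\lambda}]\times\prod_{l<i}[0,\tau_l/\theta]$, the function $\Gamma$ is smooth and at least $1/C$, and its derivatives of orders $0$ to $j+1-i$ are bounded by $C$.

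For $i=1$, this is (2). For $i=j+1$, every term is nonnegative, which proves the lemma. We pass from $i$ to $i+1$ in three steps.

*Truncation.* Let $c=c_i$ be the point of $F$ nearest the origin, so that $\langle c,y\rangle\ge\|c\|^2$ on $F$. Remove the part of $F$ where $\langle c,y\rangle>\tau_i$. On that part,
$$\langle c/\|c\|,y\rangle\ge\max(\|c\|,\tau_i/\|c\|)\ge\sqrt{\tau_i}.$$
By Lemma 1 and (3), the error is at most $Ck^{-i-\varepsilon}\|h\|$ per term. If the remainder is empty or has lower dimension, drop it. Otherwise, rename it $F$. It contains $c$, and $\|c\|^2\le\tau_i$.

*Differentiation.* Apply Lemma 2 with $s=s_i$ and $h=H_{z,i+1}$. On the enlarged box, $0\le a\le\tau_ie^{2/\lambda}\le1-1/C$. Hence $a$, $1/(1-a)$ and $\sigma$ are smooth functions of the box variables with bounded derivatives, and
$$\sigma\le\frac{\tau_i}{\theta(1-\tau_i)}+\frac C\lambda\le s_i-\frac\varepsilon2 .$$
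The derivatives of the box variables along $v$ are
$$v\cdot\nabla\|y\|^2=2\|y\|^2,\qquad v\cdot\nabla\frac{\langle c_l,y\rangle}\theta=\frac{\langle c_l,y\rangle-\langle c_l,c\rangle}{\theta(1-a)}.$$
These are also bounded with bounded derivatives, because $|\langle c_l,c\rangle|\le C\theta$. The new weight on $F$ is thus at least $\varepsilon g/2-C/\lambda$. Since $\lambda\to\infty$, it satisfies property 3. So do the new weights on the facets.

*Distant facets.* Let $\delta=\operatorname{dist}(c,\operatorname{aff}F')$. If $\delta\le2\sqrt{\tau_{i+1}}$, then $\alpha_{F'}\le C/\sqrt\lambda\le1$, and we keep the term.

Otherwise, $F'$ is at distance at least $\delta-\|c\|\ge\delta/2$ from the origin. By Lemma 1, its term has absolute value at most
$$C\,\frac{\sqrt n\,\delta}{\lambda}\big(1-\delta^2e^{-2/\lambda}/4\big)_+^{(n-j-2)/2}\|h\|.$$
Since $n\tau_{i+1}\to\infty$, this expression is nonincreasing for $\delta\ge2\sqrt{\tau_{i+1}}$. By (3), it is at most $Ck^{-i-1-\varepsilon}\|h\|$. There are at most $Ck^{i+1}$ facets in all, so we may drop these terms. This completes the induction. ∎

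**Lemma 4** (Positivity gives a simulation). *Let $M=\sum_{i\le j}E_i/s_i$, where the $E_i$ are independent standard exponentials. There is a Markov kernel $K$ such that*
$$\sup_t\sum_z|q_z(t)-\mathbb EK_z(t+M)|\le Ck^{-\varepsilon/(j+1)}.$$

*Proof:* Let $0<\delta\le1$. Apply Lemma 3 with $j=1$, taking each $h_z$ to be either zero or a mollification of $u\mapsto e^{-s_1(u-t)}1_{[t,t+\delta]}(u)$. The norm $\|h\|$ stays bounded as the mollification is removed, so
$$\sum_z\big(e^{-s_1\delta}q_z(t+\delta)-q_z(t)\big)_+\le Ck^{-\varepsilon}.$$
Since the $q_z$ sum to $1$, it follows that
$$\sum_z|q_z(t+\delta)-q_z(t)|\le C(\delta+k^{-\varepsilon}).\tag{5}$$

Now take $\delta=k^{-\varepsilon/(j+1)}$. Let $\phi_\delta$ be a standard mollifier supported in $[-\delta,\delta]$, and put
$$\nu_z=\prod_{i\le j}(1-D/s_i)(q_z*\phi_\delta).$$
Then $\sum_z\nu_z=1$. For fixed $t$, use Lemma 3 with $h_z=\phi_\delta(t-\cdot)$ if $\nu_z(t)<0$, and $h_z=0$ otherwise. It gives
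$$\sum_z\nu_z(t)_-\le Ck^{-\varepsilon}\delta^{-j}=C\delta.$$
Thus the kernel $K_z=(\nu_z)_+/\sum_{z'}(\nu_{z'})_+$ satisfies $\sum_z|K_z-\nu_z|\le C\delta$.

If $f$ and $f'$ are bounded, integration by parts gives $\mathbb E(f-f'/s)(t+E_1/s)=f(t)$. Applying this $j$ times yields $q_z*\phi_\delta(t)=\mathbb E\nu_z(t+M)$. Finally, (5) lets us replace $q_z*\phi_\delta$ by $q_z$ at cost $C\delta$. ∎

*Proof of Theorem 1a):* If $b=o(n)$, then $s_i\to i+2\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$, the variable $M$ converges in total variation to $\sum_{i\le j}E_i/i$.

By Rényi's representation [11], this sum has the law of the maximum of $j$ standard exponentials. After subtracting $\ln j$, its density is $e^{-t}(1-e^{-t}/j)_+^{j-1}$. By Scheffé's lemma, this converges in $L^1$ to the density of $G$ as $j\to\infty$. Absorb the shift $\ln j$ into the kernel of Lemma 4. ∎

## FIRST-CROSSING QUANTIZERS

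Assume $b=O(n)$, and put $\Delta=b^{3/4}$ and $b'=b-3\Delta$. Let $m(\rho)=\mathbb P[U_1>\rho]$, and define $\rho_0$ by $m(\rho_0)=e^{-b'}$. Draw a codebook of independent uniform unit vectors $e_1,\dots,e_{k-1}$, and set
$$Q(y)=\min\{l:\langle e_l,y\rangle>\rho_0\},\tag{6}$$
with $Q(y)=k$ if there is no such $l$. Each cell is an intersection of half-spaces, so $Q$ is convex.

**Lemma 5** (The first crossing measures the radius). *There are functions $\Lambda$ on $[-\Delta,\Delta]$, with $\Lambda(0)\to0$ and $\Lambda'\to1$ uniformly, for which the following holds. If $\xi(y)=t\in[-\Delta,\Delta]$, the random variable $b'-\ln Q(y)-\Lambda(t)$ can be coupled to $G$ with $L^2$ error $o(1)$, uniformly in $y$.*

*Proof:* When $n\rho^2\to\infty$ and $\rho$ stays away from $1$, the density of $U_1$ and one integration by parts give
$$-m'(\rho)\sim\sqrt{\frac n{2\pi}}\,(1-\rho^2)^{(n-3)/2},\qquad m(\rho)\sim\frac{(1-\rho^2)^{(n-1)/2}}{\rho\sqrt{2\pi n}}.$$
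These conditions hold at $\rho_0$, since $b'\to\infty$ and $b'=O(n)$. As $b'\sim b$, we obtain $n\rho_0^2/(1-\rho_0^2)\sim\lambda$.

Put $\eta(t)=-\ln(1-m(\rho_0e^{-t/\lambda}))$ and $\Lambda=b'+\ln\eta$. Since $\Delta=o(\lambda)$, the two estimates give the stated properties of $\Lambda$. In particular, $e^{\Delta}\le k\eta\le e^{5\Delta}$ for large $k$. Thus $\eta\to0$ and $k\eta\to\infty$ uniformly.

The index $Q(y)$ has the law of $\min(k,\lceil E_1/\eta\rceil)$. In this coupling, $\min(E_1,k\eta)\le\eta Q(y)\le E_1+\eta$. Hence $-\ln(\eta Q(y))\to-\ln E_1$, which is a Gumbel variable. The bound $|\ln(\eta Q(y))|\le|\ln E_1|+\ln2$ gives convergence in $L^2$. ∎

*Proof of Theorem 1b):* Fix $t,u\in\mathbb R$. Put $p=m(\rho_0e^{-t/\lambda})$, so that $p\sim e^{t-b'}$, and put $l=\lfloor e^{b'-u}\rfloor$. Let $V$ be the probability, given the codebook, that $Q(e^{t/\lambda}U)>l$. Then
$$\mathbb EV=(1-p)^l\to\exp(-e^{t-u})=\mathbb P[t+G\le u].$$

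Given two independent uniform points of radius $e^{t/\lambda}$, let $p_2$ be the probability that one random half-space contains both. Its mean is $p^2$, so
$$\mathbb EV^2=\mathbb E(1-2p+p_2)^l\le(1-2p)^l+lp^2 .$$
Thus $\operatorname{Var}V\to0$. A diagonal choice of codebooks gives convergence for all rational $t,u$. Since $V$ is monotone in each argument and the limit is continuous, the convergence holds locally uniformly in $(t,u)$. ∎

## FISHER INFORMATION

Closeness in total variation does not by itself bound Fisher information, because rare cells could have large scores. We exclude this possibility with the result of [1].

**Theorem 3** (Likelihood logconcavity [1, Th. 1b]). *If $Q$ is convex and $w$ has a logconcave density, then $\mathbb P[Q(\psi^{-1}(Sx+w))=z]$ is jointly logconcave in $x$ and $\psi>0$.*

From now on, $w\sim\mathcal N(0,I)$. Write $\psi=e^{-t/\lambda}$ and $T=(\lambda/2)\ln(W/n)$. Then $y=\sqrt n\,e^{(t+T)/\lambda}U$, with $T$ independent of $U$. We absorb the factor $\sqrt n$ into $Q$ when using earlier results.

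Let $p_z(t)=\mathbb P[Q(y)=z]$ and $\ell_z=p_z'(0)/p_z(0)$. Then $I(Q)=\lambda^2\,\mathbb E\ell_z^2$, where $z$ is drawn at $t=0$. The tangent-line bound in $\psi$ given by Theorem 3 reads
$$p_z(t)\le p_z(0)\exp\big(\ell_z\lambda(1-e^{-t/\lambda})\big).\tag{7}$$

**Lemma 6** (Large scores carry little information). *If $b\le n$, $k$ is large and $H\ge1$, then $\mathbb E[\ell_z^2;|\ell_z|>H]\le C(1/H+1/k)$ for an absolute constant $C$.*

*Proof:* Use Lemma 4 with $j=4$ and $\varepsilon=35$, and average over $T$. For any set $A$ of labels, we obtain
$$p_A(t):=\sum_{z\in A}p_z(t)=\int\chi(u)f(u-t)\,du+O(k^{-7}),$$
where $0\le\chi\le1$ and $f$ is the density of $M$.

For $u>0$, $f(u)$ is a bounded multiple of $u^3$ times a mixture of functions $e^{-su}$ with $1\le s\le C$. Hence $|f'/f|\le3/u+C$ and $\int|f'|^3/f^2\le C$. Minkowski's inequality in $L^3(\chi\,du)$, applied to translates of $f^{1/3}$, now gives
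$$|p_A(t)^{1/3}-p_A(0)^{1/3}|\le C(|t|+k^{-7/3}).$$

Take $A=\{z:\pm\ell_z>H\}$ and $t=\mp1/H$. By (7), $p_A(t)\le e^{-1/2}p_A(0)$. Therefore
$$\mathbb P[|\ell_z|>H]\le C(H^{-3}+k^{-7}).$$
Integrating this bound shows that scores of size between $H$ and $k^3$ contribute at most $C(1/H+1/k)$.

Almost surely, $Q$ depends only on the projection of $w$ onto the span of the facet normals. This span has dimension $d\le k^2$, so $\lambda\ell_z$ is a conditional expectation of $\chi_d^2-d$. Thus $\mathbb E\ell_z^4\le Ck^4$, and scores of size above $k^3$ contribute at most $Ck^{-2}$. ∎

*Proof of Theorem 2a):* Put $\kappa=\sqrt2\beta$ and $f=f_\kappa$. Since $T\to\kappa N$ in law, the density of $T+G$ converges to $f$ in $L^1$. For any convex quantizers, Theorem 1a) therefore gives
$$\sup_t\sum_z\Big|p_z(t)-\int K_z(u)f(u-t)\,du\Big|\to0.$$

Fix $\delta>0$, and put $t_z=-\delta\operatorname{sign}\ell_z$. The triangle inequality in each $L^2(K_z\,du)$ gives
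$$\sum_z\Big(\sqrt{p_z(0)}-\sqrt{p_z(t_z)}\Big)^2\le\int\max_\pm\Big(\sqrt{f(u\pm\delta)}-\sqrt{f(u)}\Big)^2du+o(1).$$
By (7), the left side is at least
$$(1-o(1))\,\frac{\delta^2}4\,e^{-\delta H}\,\mathbb E[\ell_z^2;|\ell_z|\le H].$$
Since $\sqrt f$ has an $L^2$ derivative, the integral is $\delta^2J(\kappa)/4+o(\delta^2)$ as $\delta\to0$. Let $k\to\infty$, then $\delta\to0$, then $H\to\infty$. With Lemma 6, this gives $\limsup I(n,k)/\lambda^2\le J(\kappa)$.

Conversely, take the quantizers of Theorem 1b). Their information about $t$ is at most $I(n,k)/\lambda^2$ at every $t$. By the Cauchy–Schwarz inequality,
$$\sum_z\Big(\sqrt{p_z(\delta)}-\sqrt{p_z(0)}\Big)^2\le\frac{\delta^2I(n,k)}{4\lambda^2}.$$
The locally uniform convergence proved above shows that $b'-\ln Q$ tends in law to $t+\kappa N+G$. Hellinger distance is lower semicontinuous under weak convergence, so the left side has lower limit at least $\int(\sqrt{f(u-\delta)}-\sqrt{f(u)})^2du$. Letting $\delta\to0$ gives $\liminf I(n,k)/\lambda^2\ge J(\kappa)$.

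Finally, $I(n,k)$ is nondecreasing in $n$. It is constant for $n\ge k^2$, by the projection argument in Lemma 6. Taking $n=k^2$ gives the claim about the supremum. ∎

*Proof of Theorem 2b) and c):* By (1), we must bound the least mean squared error in estimating $W$ from $z$.

For the upper bounds, use (6). Clip $b'-\ln Q-\mathbb EG$ to the range of $\Lambda$, and apply $\Lambda^{-1}$ to obtain $\hat T$. Put $\hat W=ne^{2\hat T/\lambda}$. Lemma 5 and $\Delta=o(\lambda)$ give
$$\mathbb E[(W-\hat W)^2;|T|\le\Delta]\le(1+o(1))(2n/\lambda)^2\operatorname{Var}G.$$
Chi-square tails give $\mathbb P[|T|>\Delta]\le2e^{-\sqrt n/C}$, and $\mathbb E(W-\hat W)^4\le Cn^4$. The remaining event thus contributes $o(1)$, which is negligible because $\lambda=O(n)$. Some codebook does at least as well as the average. Since $\operatorname{Var}G=\pi^2/6$, both upper bounds follow.

For the lower bounds, take any convex $Q$. Put $\hat W=\mathbb E[W\mid z]$ and $\hat T=(\lambda/2)\ln(\hat W/n)$. Fix $L>0$. Since $W/n\to1$ in probability and $\lambda\to\infty$,
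$$(\lambda/2n)^2\,\mathbb E(W-\hat W)^2\ge\mathbb E\min\{(T-\hat T)^2,L\}-o(1).$$

By Lemma 4, we may generate $z$ from $T+M$ while changing the right side by $o(1)$. The density of $T$ is logconcave, and its standard deviation is asymptotic to $\lambda/\sqrt{2n}\to\infty$. Its maximum therefore tends to $0$. A shift by $u$ changes a unimodal law in total variation by at most $|u|$ times that maximum. Hence $(T+M,M)$ is within $o(1)$ of the independent pair $(T,M)$.

Writing $T-\hat T=(T+M-\hat T)-M$, we conclude that
$$\mathbb E\min\{(T-\hat T)^2,L\}\ge\inf_u\mathbb E\min\{(M-u)^2,L\}-o(1).$$
Let $k\to\infty$ and then $L\to\infty$. The right side tends to $\sum_{i\le j}(\lim s_i)^{-2}$. As $\varepsilon\to0$, the limit of $s_i$ becomes $i$ in case b), and $(e^{2iR}-1)/(e^{2R}-1)$ in case c). Letting $j\to\infty$ finishes the proof. ∎

## APPLICATIONS AND LIMITS

For estimating the power of white Gaussian noise, a convex quantizer with $k$ cells is worth at most $(2+o(1))\ln^2k$ unquantized samples, however long its input block. Keeping any fixed fraction in $(0,1)$ of the information in $n$ samples takes order $\sqrt n$ bits. Losing only a bounded amount takes order $n$ bits.

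Theorem 1 also settles the limiting error of energy detection with a polyhedral acceptance region. This replaces the order estimates of [8] by an exact curve.

**Corollary 1** (The best polyhedral energy detector). *Fix $\beta>0$. Among intersections $P$ of at most $e^{\beta\sqrt n}$ half-spaces, the infimum of the standard Gaussian measure of $P\,\triangle\,\{\|y\|^2\le n\}$ tends to*
$$\min_u\ \mathbb P\big[\operatorname{sign}N\ne\operatorname{sign}(\sqrt2\beta N+G-u)\big].$$

*Proof:* The set $P$ is the last cell of the convex quantizer that reports the first violated constraint. By Theorem 1a), membership in $P$ can be simulated from $T+G$, jointly with $T$, up to $o(1)$.

The ball is $\{T\le0\}$. Also, $T\to\sqrt2\beta N$ in total variation, because the densities are logconcave and converge weakly. Since $G$ has a logconcave density, the best rule for deciding the sign of $N$ is a threshold rule. This gives the lower bound. The polyhedra $\{Q>l\}$ from the proof of Theorem 1b) attain it. ∎

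The quantizers (6) are tuned to a nominal scale, and encoding may require $k-1$ inner products, so we make no claim of computational efficiency. At positive rate, the ratio of the two bounds in Theorem 2c) is less than $\pi^2/6$ and tends to $1$ as $R\to0$. We have not determined the exact constant for fixed $R>0$.
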